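# Decentralized Event-triggered Control versus TDMA on a Collision Channel: Exponential Limits for Isotropic Integrator Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ independent LQG loops share a slotted collision channel and that each scheduler learns only whether its own packets arrived. Event-triggered schedulers are known to outperform state-independent random access in this setting. We ask whether they can outperform round-robin TDMA. For identical loops whose sampling period shrinks as $1/m$, we show that they can: for large $m$ they remove a fixed fraction of any nonzero network-induced cost. We then prove a lower bound for arbitrary loops that accounts for collisions and covers all decentralized schedulers and controllers. For identical isotropic integrators of large dimension $n$, round robin is exactly optimal up to a network size exponential in $n$. Beyond a second exponential size, the best relative improvement is $e^{-\Theta(n)}$, even if the schedulers hear every channel outcome. The constants in our exponents do not match.

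## I. Introduction

Event-triggered control (ETC) spends transmissions when they are most useful. For a scalar integrator it needs one third of the cost of periodic control at the same average rate [2]. On a shared medium, however, unplanned transmissions collide, whereas time-division multiple access (TDMA) delivers a packet in every slot.

Balaghiinaloo, Antunes, Mamduhi and Hirche [1] constructed a decentralized ETC policy for a collision channel that is *LQ-consistent*: it outperforms purely stochastic access with the same triggering probabilities. Their baseline suffers collisions too. This leaves open whether ETC survives comparison with the best time-triggered schedule, and how much any decentralized policy can gain.

*Contributions:* We work in the network model of [1] and obtain three results.

1. For arbitrary loops, the cost of every decentralized policy is bounded below by single-loop stopping problems. In these, a sample at a preannounced time costs $\lambda$ and any other sample costs $16\lambda/11$ (Theorem 1).
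2. For many identical fast-sampled loops with nonzero network-induced cost, a scheduler in the tunable admissible class of [1] outperforms every time-triggered policy (Theorem 2).
3. For identical isotropic integrators of large dimension $n$, no policy outperforms round robin if $m\le e^{n/1300}$. If $m\ge e^{1.38n}$, the optimal relative gain lies between $e^{-1.38n}$ and $e^{-0.079n}$ (Theorem 3). If collisions are replaced by an average-rate constraint, the limiting gain is $2/(n+2)$.

*Related work:* Particular event-triggered and time-triggered schemes on shared channels are compared in [3]–[7], and the ranking depends on the access protocol. Stability of event-based random access is studied in [8] under a decoupling assumption. The closest performance result is that of Chen, Liao and Saeedi Bidokhti [9]. For scalar random walks with broadcast collision feedback, and under approximate independence and stability assumptions, they obtain an error of about $em/6$ per source. Round robin gives about $m/2$.

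The lower bounds known to us for state-dependent policies replace contention by an average-rate constraint, as in [10]. They therefore cannot separate decentralized from centralized scheduling.

Several of our tools are borrowed. Frames that mix reserved and contention slots are common in wireless control [11]. Revealing two participants of each collision is Molle's device for bounding random-access capacity [12]. The product structure of such a record is the rectangle property of communication complexity. The symmetrization step follows [13], [14], and the fourth-moment identity is a discrete version of one used in [15].

*Organization:* Section II describes the problem. Sections III and IV treat round robin and the proposed scheduler. Section V gives the lower bound and Section VI the main results. Section VII works out the scalar case and Section VIII concludes. Proofs are in the Appendix.

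*Notation:* $|\cdot|$ is the Euclidean norm. The variable $\chi$ is a chi-square variable with $n$ degrees of freedom, divided by $n$. Its large-deviation rate is $I(x)=(x-1-\ln x)/2$. We put $c_n=n/(2n+4)$. The loop index is dropped where possible.

## II. Problem setting

Loop $i\in\{1,\dots,m\}$, with $m\ge2$, has dynamics and cost
$$x^i_{k+1}=A_ix^i_k+B_iu^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k,$$
$$J^i=\limsup_{T\to\infty}\frac1T\,\mathsf E\sum_{k<T}\big(x_k^{i\top}Q_ix^i_k+u_k^{i\top}R_iu^i_k\big).$$
The noises are independent white Gaussian sequences with covariances $W_i,V_i\succ0$, and $Q_i\succeq0$, $R_i\succ0$. The pair $(A_i,B_i)$ is controllable, and $(A_i,C_i)$ and $(A_i,Q_i^{1/2})$ are observable. The initial states are Gaussian, independent of each other and of the noises, and such that the Kalman filters start in steady state.

### A. Network and information structure

Let $\delta^i_k=1$ if scheduler $i$ attempts a transmission in slot $k$, and $\delta^i_k=0$ otherwise. Its packet is delivered within the slot if and only if
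$$\sigma^i_k:=\delta^i_k\prod_{j\ne i}(1-\delta^j_k)=1.$$
The *outcome* of a slot is idle, collision, or delivery for a specified loop.

**Definition 1.** In a policy of class $\Pi_{\rm ack}$, scheduler $i$ chooses $\delta^i_k$ and an arbitrary packet from $y^i_{0:k}$ and $\sigma^i_{0:k-1}$. Controller $i$ chooses $u^i_k$ from $\sigma^i_{0:k}$ and the packets it has received. All rules may depend on $i$, on $k$, and on private or shared random seeds that are independent of the plants. In the larger class $\Pi_{\rm fb}$, the schedulers, but not the controllers, also know all past outcomes. □

The class $\Pi_{\rm ack}$ has the feedback structure of [1], with no restriction on the form of the policies.

### B. Network-induced cost

Let $P$ and $K$ be the LQR Riccati solution and gain, so that $u=Kx$ is optimal under full information. Put $\Lambda=B^\top PB+R$ and $Y=K^\top\Lambda K$.

Let $\hat x_k$ be the Kalman estimate given the outputs and the true inputs. Its error covariance is $\Theta$, and its innovations $\varepsilon_k$ are i.i.d. and do not depend on the policy. We have
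$$\hat x_{k+1}=A\hat x_k+Bu_k+\nu_{k+1},$$
where $\nu_k$ is linear in $\varepsilon_k$ and has covariance $\Phi=A\Theta A^\top+W-\Theta$. Define
$$\Delta=\sum_i\big(J^i-\operatorname{tr}P_iW_i-\operatorname{tr}Y_i\Theta_i\big),\qquad d^i_k=|\Lambda_i^{1/2}(K_i\hat x^i_k-u^i_k)|^2 .$$
Thus $\Delta$ is the social cost in excess of that with dedicated links.

**Lemma 1.** Every policy in $\Pi_{\rm fb}$ satisfies
$$\Delta\ge\liminf_{T\to\infty}\frac1T\sum_{k<T}\sum_i\mathsf E\,d^i_k .$$
Equality holds if the states are bounded in mean square and the time average converges for each loop. □

Fix a time $s$ and put
$$S_t=\sum_{j=1}^tA^{t-j}\nu_{s+j},\qquad Z_t=\Lambda^{1/2}KS_t .$$
Until the next delivery, the inputs are fixed by what happened up to time $s$. Hence, if the loop has no delivery in slots $s+1,\dots,s+t$,
$$d_{s+t}=|Z_t-b_t|^2,\tag{1}$$
where the whole sequence $(b_t)$ is determined at time $s$. This sequence accounts for anything the controller infers from silence. We also write
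$$f_j=\operatorname{tr}(YA^j\Phi A^{j\top}),\qquad g(t)=\mathsf E|Z_t|^2=\sum_{j<t}f_j,\qquad H(t)=\sum_{j<t}g(j).$$

**Definition 2.** The loops are *isotropic integrators* of dimension $n$ if they are identical, $A$ is the $n\times n$ identity, and $YW$ is a multiple of the identity. □

This holds, for example, when all system and cost matrices are multiples of the identity. Here $\Phi=W$, and we scale the cost so that $\operatorname{tr}YW=1$. Within its range, $Z_t$ is then a random walk in $\mathbb R^n$ whose steps have independent $\mathsf N(0,1/n)$ coordinates, and $g(t)=t$. Components of $b_t$ outside that range only add cost and will be ignored.

### C. Problem statement

For identical loops, let $\Delta_{\rm rr}$ be the network-induced cost of round robin. When $\Delta_{\rm rr}>0$, we want to determine the gains
$$\Gamma_{\rm ack}=1-\inf_{\Pi_{\rm ack}}\Delta/\Delta_{\rm rr},\qquad\Gamma_{\rm fb}=1-\inf_{\Pi_{\rm fb}}\Delta/\Delta_{\rm rr}.$$

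## III. Time-triggered transmission policy

The *linear controller* is $u_k=K\bar x_k$. Here $\bar x_k=\hat x_k$ after a delivery, and $\bar x_k=A\bar x_{k-1}+Bu_{k-1}$ otherwise. Round robin serves the loops cyclically and uses this controller.

**Lemma 2.** For identical loops, $\Delta_{\rm rr}=H(m)$. No policy whose attempts are independent of the plants' noises and initial states has a smaller cost. □

For isotropic integrators, $\Delta_{\rm rr}=m(m-1)/2$.

## IV. Proposed scheduling policy using contention slots

An extra slot delays all loops, so it is worth inserting only if it removes an unusually large error. We therefore let many loops compete for it.

**Definition 3.** (*Hybrid policy*) Consider identical loops and an integer $L\ge2$ with $m\ge8L$. Put $G=\lfloor m/L\rfloor$ and $F=m+G$.

A frame of $F$ slots consists of $G$ blocks followed by $m-GL$ reserved slots. Each block has $L$ reserved slots and then one contention slot. Every loop owns one reserved slot and always transmits $\hat x_k$ in it.

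The $L$ loops of a block share the contention slot $\lfloor G/2\rfloor$ blocks later. A loop that reaches this slot $a$ steps after its reserved slot computes
$$\zeta=\sum_{t=a}^{F-1}|\Lambda^{1/2}KA^{t-a}S_a|^2 .$$
It transmits $\hat x_k$ if $\zeta$ exceeds its own $(1-1/L)$-quantile. All controllers are linear. □

By construction, $|a-F/2|\le2L$. Attempts depend only on local primitive variables. When the thresholds are positive, the triggering probability given the loop's channel history is $0$, $1/L$ or $1$. The scheduler is thus tunable and admissible in the sense of [1]. Like round robin, it makes one attempt per slot on average.

**Lemma 3.** If all thresholds are at least $\zeta_*>0$, the hybrid policy satisfies
$$\Delta_{\rm rr}-\Delta\ge\frac GF\Big(\frac{\zeta_*}{e}-mg(F)+H(m)\Big).\tag{2}$$
□

## V. Lower bound for decentralized policies

A delivery time can depend on the plant only if the scheduler sometimes acts unexpectedly. The next lemma shows that unexpected actions waste slots.

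**Lemma 4.** Let $\delta^1,\delta^2,\dots$ be finitely many independent binary variables with sum $N$. Examine them in order until two ones have been found. The *default* of $\delta^i$ is $1$ if $\mathsf{Pr}(\delta^i=1)>1/2$, and $0$ otherwise. A *surprise* is an examined variable that differs from its default. The expected number of surprises is at most
$$\min\big\{\tfrac{11}{5}\mathsf{Pr}(N\ne1),\;2\,\mathsf{Pr}(N\ge1)\big\}.$$
□

A *test triple* $(b,D,\tau)$ consists of a deterministic sequence $(b_t)$, an integer $D\ge1$, and a bounded stopping time $\tau\ge1$ of the innovations that drive $Z$.

**Theorem 1.** Let the loops be arbitrary and let $\lambda\ge0$. Suppose that $\gamma_1,\dots,\gamma_m$ satisfy
$$\mathsf E\sum_{t<\tau}\big(|Z^i_t-b_t|^2-\gamma_i\big)+\lambda+\tfrac5{11}\lambda\,\mathsf{Pr}(\tau\ne D)\ge0\tag{3}$$
for every $i$ and every test triple. Then every policy in $\Pi_{\rm fb}$ has $\Delta\ge\sum_i\gamma_i-\lambda$. □

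Without its last term, (3) is the usual average-rate relaxation. For integrators it can be checked explicitly.

**Lemma 5.** Consider isotropic integrators. Let $\psi\ge0$, $\gamma\in\mathbb R$ and $z=(\gamma+\frac12)/(2c_n)$. Every test triple satisfies
$$\mathsf E\sum_{t<\tau}\big(|Z_t-b_t|^2-\gamma\big)+\psi\,\mathsf{Pr}(\tau\ne D)\ge\mathsf E\min\{c_n(D\chi-z)^2,\psi\}-c_nz^2 .$$
□

**Corollary 1.** Consider isotropic integrators with any $n$ and $m$. Let $\ell>0$ satisfy
$$\ell+\inf_{x>0}\mathsf E\min\{(x\chi-1)^2,\;5\ell/11\}\ge1.\tag{4}$$Then every policy in $\Pi_{\rm fb}$ has $\Delta\ge c_nm^2/\ell-m/2$. For each $n$, some $\ell<1$ satisfies (4). □

The average-rate relaxation corresponds to $\ell=1$ and to a limiting gain of $1-2c_n=2/(n+2)$. That gain is therefore unattainable on the collision channel in every dimension.

## VI. Main results

The first result concerns a fixed continuous-time drift $M$, sampled so that one round of $m$ slots takes unit time.

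**Theorem 2.** For every $M\in\mathbb R^{n\times n}$ there are $L$ and $m_0$ with the following property. Consider $m\ge m_0$ identical loops with $A=e^{M/m}$ and $\Delta_{\rm rr}>0$. Their other matrices are arbitrary within Section II and may depend on $m$. Then the hybrid policy has
$$\Delta\le\Big(1-\frac1{2L}\Big)\Delta_{\rm rr}.$$
□

By Lemma 2, this is consistency with respect to every time-triggered policy. The second result shows how large the network must be and how little can be gained.

**Theorem 3.** There is $n_0$ such that the following holds for $m\ge2$ isotropic integrators of dimension $n\ge n_0$.

(i) If $m\le e^{n/1300}$, then $\Gamma_{\rm ack}=0$. That is, round robin minimizes $\sum_iJ^i$ over $\Pi_{\rm ack}$.

(ii) For every $m$, $\;\Gamma_{\rm ack}\le\Gamma_{\rm fb}\le e^{-0.079n}$.

(iii) If $m\ge e^{1.38n}$, then $\Gamma_{\rm ack}\ge e^{-1.38n}$. □

**Remark 1.** With local acknowledgements, the smallest network of such loops in which event triggering helps has size $e^{\Theta(n)}$. Part (i) is an exact statement, although Gaussian errors are unbounded. It is claimed only for $\Pi_{\rm ack}$.

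## VII. Numerical example

Let $n=1$, $\ell=0.74$ and $r=5\ell/11$. For every $x>0$, the density of $x\chi$ at $y$ is at most $1/(y\sqrt{2\pi e})$. Moreover,
$$\int_{-\sqrt r}^{\sqrt r}\frac{r-v^2}{1+v}\,dv=\int_{-\sqrt r}^{\sqrt r}\frac{r-v^2}{1-v^2}\,dv\le\frac43r^{3/2}\Big(1+\frac r{5(1-r)}\Big)<0.287 .$$
The infimum in (4) is therefore at least $r-0.287/\sqrt{2\pi e}>0.26$. By Corollary 1, every policy in $\Pi_{\rm fb}$ satisfies
$$\Delta\ge0.225\,m^2-m/2 .$$
The coefficient of $m^2$ is $1/6$ in the average-rate relaxation and $1/2$ for round robin. The approximate analysis of [9] gives $e/6\approx0.453$. In a large scalar network, contention thus adds at least 35% to the relaxed optimum.

## VIII. Conclusion

Decentralized event triggering outperforms TDMA in sufficiently large networks of identical fast-sampled loops with nonzero network-induced cost. For isotropic integrators with local acknowledgements, the required size grows exponentially with the dimension, and the gain decays exponentially. We have not determined the exact exponents or the exact scalar constant.

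## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Assume that all $J^i$ are finite. The error $x_k-\hat x_k$ is independent of $\varepsilon_{0:k}$, of the seeds and of the other loops. Completing squares, the expected cost of one loop over $T$ steps is
$$\mathsf E\,x_0^\top Px_0-\mathsf E\,x_T^\top Px_T+T(\operatorname{tr}PW+\operatorname{tr}Y\Theta)+\sum_{k<T}\mathsf E\,d_k .$$
Observability of $(A,Q^{1/2})$ and $R\succ0$ give $\sum_{k<T}\sum_i\mathsf E|x^i_k|^2=O(T)$. The terminal terms are therefore bounded along a subsequence. Both claims follow.

*Lemma 2.* Condition on the schedule and the seeds. By (1), a loop last served $t$ steps ago has expected cost at least $g(t)$, with equality for the linear controller. A loop not yet served at time $k$ has expected cost at least $g(k)$. Served loops have distinct ages and $g$ is nondecreasing. The total at any time $k\ge m$ is thus at least $H(m)$, which round robin attains.

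*Lemma 3.* Without contention deliveries, a loop costs $H(F)$ per frame. A delivery at age $a$ replaces $S_t$ by $S_t-A^{t-a}S_a$ for $a\le t<F$. The latter has mean zero and is independent of $S_a$ and of the contention outcome. The expected saving is therefore $\mathsf E[\zeta\,1\{\text{delivery}\}]$.

The $L$ contenders are independent, so a contention slot succeeds with probability $(1-1/L)^{L-1}\ge1/e$. The estimation errors are bounded in mean square and $A+BK$ is stable. Lemma 1 then gives
$$F\Delta\le mH(F)-G\zeta_*/e .$$
Since $H(F)\le H(m)+Gg(F)$, (2) follows.

### B. Proof of Lemma 4

Let $p_i=\mathsf{Pr}(\delta^i=1)$, and let $e_i$ be the probability that variable $i$ is examined. The expected number of surprises is
$$\Sigma=\sum_ie_i\min(p_i,1-p_i)\le\sum_ie_ip_i=\mathsf E\min(N,2)\le2\,\mathsf{Pr}(N\ge1).$$

The function $\frac{11}5\mathsf{Pr}(N\ne1)-\Sigma$ is affine in each $p_i$ on $[0,\frac12]$ and on $[\frac12,1]$. It suffices to check its sign when all $p_i\in\{0,\frac12,1\}$.

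Suppose that $j$ of them equal $\frac12$, and let $N'$ be the sum of those $j$ variables. Then $\Sigma\le\mathsf E\min(N',2)$. If some $p_i=1$, then $N'\ge1$ implies $N\ne1$, so $\Sigma\le2\,\mathsf{Pr}(N\ne1)$. Otherwise $N=N'$, and we need
$$2-(j+2)2^{-j}\le\tfrac{11}5(1-j2^{-j}).$$
This is $6j-10\le2^j$, which holds for every integer $j\ge0$.

### C. Proof of Theorem 1

Fix a horizon $T$ and all seeds. The bound below is uniform in the seeds. Each $\delta^i_k$ is now a function of $\varepsilon^i_{0:k}$ and the past outcomes.

*The record.* In each slot, examine the schedulers in index order until two attempts have been found. Let $\mathcal R_k$ list the examined actions up to slot $k$. It determines the outcomes. It is used only in the analysis.

The event that $\mathcal R_k$ takes a given value is an intersection of $m$ events. The $i$th says that loop $i$, fed with the listed outcomes, produces the actions listed for it. This event depends on $\varepsilon^i$ only. Hence *the innovation sequences of different loops are independent given the record*.

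Define defaults and surprises in slot $k$ from the conditional law given $\mathcal R_{k-1}$, with default $0$ on null records. By Lemma 4,
$$\tfrac5{11}\,\mathsf E\#\{\text{surprises}\}\le T-\mathsf E\#\{\text{deliveries}\}.\tag{5}$$

*Cycles.* For each loop, split the times $0,\dots,T-1$ into cycles. A cycle starts at time $0$ and at each later delivery. For a cycle of loop $i$ starting at $s$, let $\mathcal E$ be generated by $\varepsilon^i_{0:s}$ and all innovations, past and future, of the other loops.

Given $\mathcal E$, the future innovations of loop $i$ keep their law. The sequence $b$ in (1) is fixed, and the cycle length $\tau\le T-s$ is a stopping time.

*The default run.* Rerun the network from time $s$, forcing scheduler $i$ to take its default action in every slot. Let $D\le T-s$ be the cycle length in this run. It is $\mathcal E$-measurable.

Until loop $i$ produces a surprise, the two runs have the same record. Indeed, if the records agree so far, the other loops act identically in the next slot. If $i$ is examined, it takes its default. If it is not examined, its action does not affect the record. Thus $\tau\ne D$ implies a surprise by loop $i$ in one of the slots $s+1,\dots,\min(s+\tau,T-1)$.

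Apply (3) conditionally on $\mathcal E$, and sum over loops and starting times. With (5),
$$\sum_{k<T}\sum_i\mathsf E\,d^i_k\ge T\sum_i\gamma_i-\lambda\,\mathsf E\#\{\text{cycles}\}-\tfrac5{11}\lambda\,\mathsf E\#\{\text{surprises}\}\ge T\sum_i\gamma_i-\lambda(T+m).$$
Lemma 1 completes the proof.

### D. Proofs of Lemma 5 and Corollary 1

*Reduction to $b=0$.* Let $\phi$ be the step density, and let $p_t$ be the subprobability density of $Z_t$ on $\{\tau>t\}$. Then $p_t\le p_{t-1}*\phi$, where $p_0$ is the unit mass at $0$.

Let $\tau'$ be the first exit time from a sequence of centered balls. Choose their radii successively so that $\mathsf{Pr}(\tau'>t)=\mathsf{Pr}(\tau>t)$. The corresponding densities $p'_t$ are radial and nonincreasing. We claim that
$$\int_Ep_t\le\int_{E^*}p'_t\tag{6}$$
for every set $E$ of finite volume, where $E^*$ is the centered ball of the same volume.

The Riesz inequality [16, Thm. 3.7] states that $\int h_1\,(h_2*h_3)$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. Write the radial nonincreasing function $1_{E^*}*\phi$ as a mixture of indicators of centered balls. The Riesz inequality and (6) at time $t-1$ then give
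$$\int_Ep_{t-1}*\phi\le\int_{E^*}p'_{t-1}*\phi .$$
For $t=1$ this is immediate. Hence
$$\int_Ep_t\le\min\Big\{\mathsf{Pr}(\tau>t),\int_{E^*}p'_{t-1}*\phi\Big\}=\int_{E^*}p'_t,$$
which proves (6).

Apply (6) to balls centered at $b_t$ and integrate over the squared radius. Since $p_t$ and $p'_t$ have equal mass,
$$\int|x-b_t|^2p_t\ge\int|x|^2p'_t .$$
Because $\tau$ and $\tau'$ have the same law, we may assume $b=0$.

*Evaluation.* Both $|Z_t|^2-t$ and $c_n|Z_t|^4-\sum_{j<t}(|Z_j|^2+\frac12)$ are martingales. By optional stopping,
$$\mathsf E\sum_{t<\tau}(|Z_t|^2-\gamma)=c_n\mathsf E(|Z_\tau|^2-z)^2-c_nz^2 .$$
On every path,
$$c_n(|Z_\tau|^2-z)^2+\psi1\{\tau\ne D\}\ge\min\{c_n(|Z_D|^2-z)^2,\psi\}.$$
Since $|Z_D|^2$ has the law of $D\chi$, Lemma 5 follows.

*Corollary 1.* Take $z=m/\ell$, $\gamma=2c_nz-\frac12$, $\lambda=\ell c_nz^2$ and $\psi=5\lambda/11$. Then (4) implies (3), and $m\gamma-\lambda=c_nm^2/\ell-m/2$.

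The function $x\mapsto\mathsf E\min\{(x\chi-1)^2,5/22\}$ is continuous and positive, and it tends to $5/22$ at $0$ and at $\infty$. Its infimum is therefore positive, so (4) holds for all $\ell$ close enough to $1$.

### E. Proofs of Theorem 2 and Theorem 3(iii)

*Theorem 2.* We have $f_j=f(j/m)$, where $f(x)=\operatorname{tr}(Ye^{xM}\Phi e^{xM^\top})\ge0$. This function lies in a finite-dimensional space of analytic functions that depends only on $M$.

On that space, the norms $\bar f=\max_{[0,2]}|f|$ and $\int_0^{1/4}x|f(x)|\,dx$ are equivalent. The Riemann sums of the latter converge uniformly on the unit sphere. So there is $\beta=\beta(M)$ such that, for $m$ large in terms of $M$,
$$\sum_{j<m/4}(j+1)f_j\ge m^2\bar f/\beta .$$
Since $a\ge m/4$ and $F-a\ge m/4$,
$$\mathsf E\zeta=\sum_{t=a}^{F-1}\sum_{j=t-a}^{t-1}f_j\ge m^2\bar f/\beta>0 .$$

The statistic $\zeta$ is a nonnegative Gaussian quadratic form of rank at most $n$. It therefore dominates $(\mathsf E\zeta/n)\,\xi^2$ for a standard normal $\xi$. Choose $L$ so that the $(1-1/L)$-quantile of $\xi^2$ is at least $3e\beta n$. We may then take $\zeta_*=3e\,m^2\bar f$.

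Moreover, $mg(F)\le2m^2\bar f$ and $\Delta_{\rm rr}\le m^2\bar f/2$. By (2), the relative gain is at least $2G/F\ge1/(2L)$.

*Theorem 3(iii).* We have $I(2e)=e-1-\frac12\ln2<1.372$. Fix $x_*>2e$ with $I(x_*)<1.375$, and take $L=\lceil e^{1.375n}\rceil$. By Cramér's theorem, $\mathsf{Pr}(\chi>x_*)\ge1/L$ for large $n$.

Uniformly in $m\ge e^{1.38n}$, we have $F\sim m$, $a\sim m/2$ and $G\sim m/L$. The statistic $\zeta$ has the law of $a(F-a)\chi$. By (2), the relative gain is at least
$$\frac1L\Big(\frac{x_*}{2e}-1-o(1)\Big),$$
which exceeds $e^{-1.38n}$ for large $n$.

### F. Proof of Theorem 3(ii)

From now on, put
$$\gamma=m-\tfrac12,\qquad\lambda=\tfrac12m^2,\qquad X=\lambda+\sum_{t<\tau}\big(|Z_t-b_t|^2-\gamma\big).$$
Then $m\gamma-\lambda=\Delta_{\rm rr}$, and for every integer $j\ge0$,
$$\lambda+\sum_{t<j}(t-\gamma)=\tfrac12(m-j)^2.\tag{7}$$

**Lemma 6.** Every test triple satisfies
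$$\mathsf EX\ge-m^2/n.\tag{8}$$
Let $\omega\in(0,1)$ and $0<\alpha<I(1+\sqrt\omega)$. There are $\kappa\in(0,\frac15]$ and $n_1$ such that, for $n\ge n_1$, all $m$ and all test triples,
$$\mathsf EX+\omega\lambda\,\mathsf{Pr}(\tau\ne D)\ge\kappa1\{D\ne m\}-m^2e^{-\alpha n}.\tag{9}$$
□

*Proof.* In Lemma 5 we now have $z=m(1+2/n)$ and $c_nz^2=\lambda+m^2/n$. Taking $\psi=0$ gives (8).

Put $x=D/m$ and $U=c_n(x\chi-1-2/n)^2$. The left side of (9) is at least
$$m^2\big(\mathsf E\min\{U,\omega/2\}-1/n\big),\qquad\text{and}\qquad\mathsf EU=\tfrac12(x-1)^2+1/n .$$
Choose $v\in(0,\sqrt\omega)$ with $I(1+v)>\alpha$, and then a sufficiently small $h\in(0,\sqrt\omega)$.

Suppose that $|x-1|\le h$. For large $n$, the event $U>\omega/2$ forces $|\chi-1|>v$. By Chernoff's bound, this has probability at most $2e^{-nI(1+v)}$. Every moment of $\chi$ is bounded uniformly in $n$. By Hölder's inequality, the truncation therefore lowers $\mathsf EU$ by at most $e^{-\alpha n}$ for large $n$. The left side of (9) is then at least $\frac12(D-m)^2-m^2e^{-\alpha n}$.

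Suppose that $|x-1|>h$. For large $n$, the event $|\chi-1|\le h/8$ has probability at least $\frac12$, and on it $U\ge h^2/16$. The left side of (9) is then at least $m^2(h^2/32-1/n)$.

Thus $\kappa=h^2/64$ works in both cases. ∎

Take $\omega=5/11$ and $\alpha=0.0792$, which is below $I(1+\sqrt\omega)=0.0794\ldots$ By (9), condition (3) holds with the price $\lambda+m^2e^{-\alpha n}$. Theorem 1 gives $\Delta\ge\Delta_{\rm rr}-m^2e^{-\alpha n}$. Hence $\Gamma_{\rm fb}\le4e^{-\alpha n}$, which proves (ii).

### G. Proof of Theorem 3(i)

We must remove the last term of (9). The key fact is that a silent scheduler hears nothing, so a loop with a large error cannot make it give up its slot.

Fix a policy in $\Pi_{\rm ack}$, its seeds and a horizon $T$. Use (9) with $\omega=1/10$ and $\alpha=1/50<I(1+\sqrt{0.1})$. Put $\eta=e^{-n/50}$ and $q_0=\sqrt\eta$.

Below, $o(1)$ denotes a quantity bounded by an absolute constant times $m^6\eta^{1/4}$. It tends to zero uniformly for $2\le m\le e^{n/1300}$. Terms $O(1)$ are bounded uniformly in $T$ and the seeds. Note that $\lambda\ge2$.

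**Step 1: modified cycles.** We define cycles recursively in time. Every loop starts a cycle at time $0$.

For a cycle of loop $i$ starting at $s\ge1$, let $s+\theta$ be the time of the loop's next attempt. Since acknowledgements are local, $\theta$ depends only on $\varepsilon^i$ and the outcomes up to $s$. Call the cycle *punctual* if $\mathsf{Pr}(\theta\ne m)\le q_0$, given $\varepsilon^i_{0:s}$ and those outcomes. Initial cycles are not punctual.

- A loop is *waiting* in slot $k$ if it is in a punctual cycle with $1\le k-s\le m$ and has not attempted in slots $s+1,\dots,k-1$.
- A waiting loop is the *owner* of slot $k$ if $k-s=m$. An attempt by any other waiting loop is *early*.
- An idle slot that has an owner is a *pass* of that owner.

A loop starts a new cycle at each of its deliveries and passes. A slot in which no cycle starts is *lost*. At most one cycle starts in each slot $k\ge1$, so each slot has at most one owner. Formula (1) holds in every cycle.

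We use $X$ with $b_0$ replaced by $0$, and count the cost incurred at passes separately. At most $2m$ cycles start at time $0$ or at a time $s\ge T-m$. By (8), their values of $X$ contribute at least $-O(1)$. Steps 3 and 4 concern the other cycles.

**Step 2: charges.** Modify the record of Appendix C as follows. Examine all waiting loops. Examine the other loops in order until two attempts among them have been found. Also record whether each new cycle is punctual.

The record still determines the outcomes, and it determines who is waiting. Each entry constrains only one loop's innovations, so the loops remain independent given the record.

A waiting loop has default $1$ if it is the owner, and $0$ otherwise. Given the record, it deviates from this default with probability at most $q_0/(1-q_0)\le2q_0$. Other loops have defaults as before.

Charge $\lambda-\frac12$ for an early attempt, nothing for the owner's silence in a pass, and $\lambda/5$ for any other surprise. Let $\mathcal C$ be the total charge of a loop's actions in slots $s+1,\dots,\min(s+\tau,T-1)$.

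Define $D$ by the default run. As before, $\tau\ne D$ implies a charged surprise, because a pass gives $\tau=D=m$.

Now condition on $\mathcal R_{k-1}$. Let $\pi_1\le2mq_0$ be the expected number of early attempts in slot $k$. Let $N$ be the number of attempts by non-waiting loops. Put $\mathcal B=\{N\ge1\}$ if the slot has an owner, and $\mathcal B=\{N\ne1\}$ otherwise. Let $\pi_2=\mathsf{Pr}(\mathcal B)$.

Suppose that the owner, if there is one, attempts. The slot is then lost if exactly one of the events $\mathcal B$ and "some early attempt" occurs. The probability of the second event lies in $[\pi_1(1-\pi_1),\pi_1]$. By independence,
$$\mathsf{Pr}(\text{lost})\ge(1-2q_0)(1-\pi_1)\big(\pi_2+\pi_1(1-\pi_2)\big)\ge(1-6mq_0)(\pi_1+\pi_2).$$

The owner is silent in a non-idle slot with probability at most $2q_0(\pi_1+\pi_2)$. By Lemma 4, the expected charge in the slot is therefore at most
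$$(\lambda-\tfrac12)\pi_1+\tfrac\lambda5\Big(\tfrac{11}5\pi_2+2q_0(\pi_1+\pi_2)\Big)\le\big(\lambda-\tfrac12+o(1)\big)(\pi_1+\pi_2).$$

Let $N_{\rm lost}$ and $N_{\rm early}$ be the expected numbers of lost slots and early attempts. For large $n$,
$$\mathsf E\sum_{\rm cycles}\mathcal C\le(\lambda-\tfrac14)N_{\rm lost},\qquad N_{\rm early}\le2N_{\rm lost}.\tag{10}$$

**Step 3: non-punctual cycles.** Here $\mathcal C\ge\frac\lambda51\{\tau\ne D\}$. Using (9) and $\kappa\le\lambda/10$,
$$\mathsf E[X+\mathcal C\mid\mathcal E]\ge\kappa\,\mathsf{Pr}(\tau\ne m\mid\mathcal E)-m^2\eta .$$
Let $N_{\rm irr}$ be the expected number of these cycles with $\tau\ne m$.

In such a cycle, $\theta\ne m$ has probability greater than $q_0$. It implies that $\tau\ne m$ or that the first attempt collides before time $s+m$. A collision is a lost slot and involves at most $m$ loops. The expected number of these cycles is thus at most $(N_{\rm irr}+mN_{\rm lost})/q_0$. Their total contribution to $\mathsf E\sum(X+\mathcal C)$ is at least
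$$\kappa N_{\rm irr}-o(1)(N_{\rm irr}+N_{\rm lost}).\tag{11}$$

**Step 4: punctual cycles.** Consider a punctual cycle of loop $i$ starting at $s$. Put $q=\mathsf{Pr}(\theta<m\mid\mathcal E)\le q_0$. This number depends only on $\varepsilon^i_{0:s}$ and $\mathcal R_s$.

Run the network with loop $i$ silent after time $s$. This run falls into one of three cases, determined by $\mathcal R_s$ and the other loops' innovations. All expectations in the three cases are conditional on $\mathcal E$.

*Case 1: another loop attempts in slot $s+m$.* Then $D>m$. Moreover,
$$\mathcal C\ge\tfrac\lambda{10}1\{\tau\ne D\}+\tfrac121\{\theta<m\}.$$
By (9), $\mathsf E[X+\mathcal C]\ge\kappa-m^2\eta+q/2\ge q/2$.

In the other two cases, $\theta\ge m$ implies $\tau=m$, through a delivery or a pass.

*Case 2: slot $s+m$ is free, and slots $s+1,\dots,s+m-1$ carry deliveries of distinct loops.* Each of those loops makes its first attempt after $s$ in its own slot. It receives no feedback before that attempt, so it attempts there whatever loop $i$ does. Hence $\tau\ge m$ surely. By (7), the part of $X$ consisting of $\lambda$ and the terms with $t<m$ has nonnegative mean.

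The remaining terms occur only if $\theta<m$. Condition further on $\theta=j\le m-1$ and on the innovations up to $s+j$. Apply (9) to the walk $Z_{j+t}-Z_j$ and the stopping time $\tau-j$. Take the deadline from the default run restarted at $s+j$. Use shift $0$ for $t<m-j$ and shift $b_{j+t}-Z_j$ afterwards. Subtracting $\lambda$ and the first $m-j$ terms by (7) gives
$$\mathsf E\Big[\sum_{m\le t<\tau}\big(|Z_t-b_t|^2-\gamma\big)+\text{later charges}\Big]\ge-\tfrac12j^2-m^2\eta .$$
The early attempt itself was charged $\lambda-\frac12$. Therefore
$$\mathsf E[X+\mathcal C]\ge q(m-1-m^2\eta)\ge q/2 .$$

*Case 3: all other runs.* Minimize over $b_t$, and use $\mathsf EZ_t=0$, $q\le\frac12$ and the Cauchy–Schwarz inequality. This gives
$$\mathsf E\big[1\{\theta\ge m\}|Z_t-b_t|^2\big]\ge t-2\,\mathsf E\big[1\{\theta<m\}|Z_t|^2\big]\ge t(1-8q^{3/4}).$$
The last step is Hölder's inequality with $\mathsf E\chi^4\le105$. By (7), the part of $X$ before time $m$ has mean at least $-4m^2q^{3/4}$.

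The event $\tau>m$ has probability at most $q$. On it, (8) applied to the walk restarted at time $m$ bounds the mean of the remaining terms below by $-\lambda-m^2/n\ge-m^2$. Hence
$$\mathsf E[X+\mathcal C]\ge-5m^2q^{3/4}\ge q/2-6m^2q_0^{1/4}\sqrt q .$$

*Averaging.* Let $\varphi$ be the probability of Case 3 given $\mathcal R_s$. By conditional independence, it is unchanged if we also condition on $\varepsilon^i_{0:s}$. Therefore
$$\mathsf E[X+\mathcal C\mid\mathcal R_s,\varepsilon^i_{0:s}]\ge q/2-6\varphi m^2q_0^{1/4}\sqrt q\ge-18m^4\sqrt{q_0}\,\varphi^2.\tag{12}$$

Given $\mathcal R_s$, the event $\theta\ge m$ is independent of the case and has probability at least $\frac12$. If it occurs together with Case 3, the actual slots $s+1,\dots,s+m-1$ are not deliveries of distinct loops. They then contain a lost slot, a pass, or the start of a cycle shorter than $m$.

Put $\mu_k=\mathsf{Pr}(\text{pass in slot }k\mid\mathcal R_{k-1})$. Let $\varphi'$ be the probability, given $\mathcal R_s$, that these slots contain a lost slot or the start of a short cycle. Then
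$$\varphi\le2\varphi'+2\sum_{s<k<s+m}\mathsf E[\mu_k\mid\mathcal R_s],$$
and so
$$\varphi^2\le8\varphi'+8m\sum_{s<k<s+m}\mathsf E[\mu_k^2\mid\mathcal R_s].$$

Each slot belongs to fewer than $m$ such windows. A short punctual cycle requires an early attempt. By (10), the expected number of short cycles is thus at most $N_{\rm irr}+2N_{\rm lost}+O(1)$.

Put $\Omega=\sum_{1\le k<T}\mathsf E\mu_k^2$. Summing (12), the punctual cycles contribute at least
$$-o(1)(N_{\rm lost}+N_{\rm irr}+\Omega)-O(1)\tag{13}$$
to $\mathsf E\sum(X+\mathcal C)$.

**Step 5: the cost of passes.** At a pass in slot $k$, the owner's controller receives nothing. Its cost $d_k$, which we omitted from $X$, has the form $|\xi-b|^2$. Here $b$ is determined at time $k-1$, and $\xi$ is a fresh step of the walk.

Bounding the Gaussian density by its maximum gives
$$\mathsf{Pr}(|\xi-b|^2\le r\mid\mathcal R_{k-1})\le(er)^{n/2}\le er\qquad\text{for }0\le r\le1/e .$$
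Take $r=\mu_k/(2e)$. The expected cost on the pass event is at least $r(\mu_k-er)=\mu_k^2/(4e)$. Passes therefore cost at least $\Omega/(4e)$ in total.

**Step 6: summation.** The cycle lengths add up to $mT$. The expected number of cycles is $m+T-1-N_{\rm lost}$. Since $m\gamma-\lambda=\Delta_{\rm rr}$,
$$\sum_{k<T}\sum_i\mathsf E\,d^i_k-T\Delta_{\rm rr}\ge\lambda N_{\rm lost}+\mathsf E\sum_{\rm cycles}X+\frac\Omega{4e}-O(1).$$
By (10), (11) and (13), the right side is at least
$$\big(\tfrac14-o(1)\big)N_{\rm lost}+\big(\kappa-o(1)\big)N_{\rm irr}+\big(\tfrac1{4e}-o(1)\big)\Omega-O(1).$$
For large $n$, all three coefficients are positive. Average over the seeds, divide by $T$ and apply Lemma 1. This gives $\Delta\ge\Delta_{\rm rr}$, which proves (i). ∎
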